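# Any Positive Time Headway without V2V Communication: Periodic Gains in Linear Platoons with Actuation Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear platoon whose vehicles have an unknown first-order actuation lag of at most $\tau_0$ and use the standard Adaptive Cruise Control (ACC) law with a common time headway $h$. With identical gains, string stability requires $h\ge 2\tau_0$. We show that this limit disappears if the vehicles may choose among finitely many gain settings. String stability here means that disturbance amplification is bounded independently of the platoon length. (1) Gains that repeat every $N$ vehicles make every $h>2\tau_0/N$ employable without communication, and the order $\tau_0/N$ is optimal. (2) With $m$ settings, the minimum headway is of order $3^{-m}\tau_0$ if the vehicles share one lag, and of order $2^{-m}\tau_0$ if their lags vary independently. (3) As $h\to0$, the least amplification is of order $\tau_0/h$ in the first case and is $\exp(\Theta(\tau_0/h))$ in the second. With a shared lag, the least amplification between adjacent vehicles is asymptotic to $2\tau_0/h$. The lower bounds persist if the predecessor's acceleration is fed forward with a gain in $[0,1]$.

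## I. Introduction

Actuation lag limits how closely autonomous vehicles can follow one another, and Vehicle-to-Vehicle (V2V) communication is the accepted remedy. Is this limit caused by a lack of information, or by the convention that all vehicles use the same gains?

Under a Constant Time Headway Policy (CTHP), identical ACC vehicles with lag at most $\tau_0$ need a headway of at least $2\tau_0$ [2]. Darbha, Konduri and Pagilla [1] measured the benefit of communication against this value. They showed that the predecessor's acceleration lowers the limit to $\tau_0$, and that information from $r$ predecessors makes every headway above $2\tau_0/(1+r)$ employable. Later work treats other multiple-predecessor laws, communication delays and actuation delays [4]–[6]. One can also shorten the effective lag by feeding back a vehicle's own acceleration [3]. As in the main results of [1], we exclude such feedback.

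Non-identical controllers have been studied for constant spacing. The gains in [7], [8] increase along the platoon, and Pates [9] bounds the amplification by giving each vehicle a different dynamic controller. These designs need more and more distinct controllers as the platoon grows.

In mixed traffic, it is known that stable vehicles can compensate for unstable ones. Hayat, Piccoli and Xiang [10] compute the critical proportion for given vehicle types. Korbmacher and Tordeux [11] optimize unequal time gaps on a ring under a long-wavelength stability condition, and find that a single buffering vehicle outperforms uniform driving. We use the same compensation principle. Our points of departure are that every vehicle keeps the same headway, the gains are to be designed, and stability is required at all frequencies and for all admissible lags. The main obstacle is then the high-frequency resonance that a lag produces in a high-gain vehicle.

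Our lower bounds start from an integral constraint of the kind used by Seiler, Pant and Hedrick [12] and, for heterogeneous strings, by Middleton and Braslavsky [13]. We impose no prior bound on the bandwidth. The choice and ordering of gains in Section III-C are inspired by Chebyshev step sizes in iterative methods [14], [15].

We show the following for the first-order lag model.

1. ACC gains of period $r+1$ reach, without communication, every headway that [1] reaches with $r$ predecessors.
2. Up to a constant factor, $m$ gain settings divide the minimum headway by $3^m$ for a shared lag and by $2^m$ for independent lags.
3. The unavoidable cost is an amplification that is linear in $\tau_0/h$ for a shared lag and exponential in $\tau_0/h$ for independent lags.

To our knowledge, these trade-offs have not been determined before.

Section II describes the problem. Section III contains the results, Section IV gives an explicit design, and Section V concludes. The longest proof is in the Appendix.

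## II. Background and Problem Description

Vehicle $0$ is the leader. The position, velocity and acceleration of vehicle $i\ge1$ obey

$$\dot x_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i+a_i=u_i, \tag{1}$$

$$u_i=k_{ai}a_{i-1}-k_{vi}(v_i-v_{i-1})-k_{pi}e_i,\qquad e_i=x_i-x_{i-1}+d+hv_i. \tag{2}$$

The standstill distance $d$ and the headway $h>0$ are the same for all vehicles. The lags are unknown constants in $[0,\tau_0]$. We speak of a *common lag* if they are required to be equal, and of *independent lags* otherwise. Accelerations propagate as $A_i(s)=H_i(s;\tau_i)A_{i-1}(s)$, where, omitting the index,

$$H(s;\tau)=\frac{\mathcal N(s)}{D(s)}=\frac{k_as^2+k_vs+k_p}{\tau s^3+s^2+(k_v+hk_p)s+k_p}. \tag{3}$$

A *setting* is a triple $(k_a,k_v,k_p)$ with $0\le k_a\le1$ for which $D$ is Hurwitz for all $\tau\in[0,\tau_0]$. A *schedule* assigns a setting to every vehicle and uses only finitely many settings. It is an *ACC schedule* if every $k_{ai}$ is zero, so that (2) needs only on-board measurements.

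For either lag model, define

$$\Gamma=\sup_{\text{lags}}\ \sup_{1\le i\le n}\|H_iH_{i+1}\cdots H_n\|_\infty,\qquad \gamma=\sup_{\text{lags}}\ \sup_i\|H_i\|_\infty . \tag{4}$$

Thus $\Gamma$ is the worst $L_2$ amplification from a vehicle to any vehicle behind it, and $\gamma$ is the worst between neighbors. We have $1\le\gamma\le\Gamma$. The Hurwitz property and the bound $|D(j\omega)|\ge|\omega^2-k_p|$ show that $\gamma$ is finite.

A schedule is *robustly string stable* if $\Gamma<\infty$. In that case the gain from the leader's acceleration to the spacing errors is also bounded independently of $i$, because

$$E_i(s)=\frac{(hk_{ai}-\tau_i)s+k_{ai}+hk_{vi}-1}{D_i(s)}\,A_{i-1}(s).$$

For a schedule of period $N$, robust string stability is equivalent to the head-to-tail condition (cf. [16])

$$\|T\|_\infty\le1\ \text{ for all admissible lags},\qquad T:=H_1\cdots H_N. \tag{5}$$

When (5) holds, only products of at most $N$ factors matter in (4). With a common lag we have $E_{i+N}=TE_i$. Condition (5) is then exactly the spectral radius criterion of [1], applied to the polynomial $z^N-T(j\omega)$.

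In all proofs we scale time so that $\tau_0=1$, take $\omega\ge0$, and write $w=\omega^2$. The letter $C$ denotes absolute constants, which may change from line to line. Put $b=k_v+hk_p$ and $p=k_p/b$. The Hurwitz requirement becomes $b>0$ and $0<p<1$, and

$$H(s;\tau)=\frac{k_as^2+b\,((1-hp)s+p)}{s^2(1+\tau s)+b\,(s+p)}. \tag{6}$$

## III. CTHP with Non-identical Gains

### A. CTHP with Periodic Gains

**Theorem 1.** *Let $N\ge1$.*

*(a) For every $h>2\tau_0/N$, there is an ACC schedule of period $N$ that is robustly string stable with independent lags.*

*(b) If a schedule of period $N$ is robustly string stable with a common lag, then $h\ge\tau_0/(20N)$.*

*Remark 1.* Part (a) says that a total headway just above $2\tau_0$ can be shared among any number of vehicles. A low-gain vehicle filters out the frequencies at which the high-gain vehicles resonate, and the high-gain vehicles need almost no headway of their own.

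Part (b) is proved in Section III-B. For (a), note that an ACC setting has $H=\ell\,G_b$, where

$$\ell=\frac{(1-hp)s+p}{s+p},\qquad G_b=\frac1{1+\Lambda/b},\qquad \Lambda=\frac{s^2(1+\tau s)}{s+p}.$$

Let $q=w/(w+p^2)$ and $R_b(\omega;\tau)=(1-\tau w/b)^2+w/b^2$. At $s=j\omega$, direct computation gives

$$|\ell|^2=1-q\,hp(2-hp),\qquad |G_b|^{-2}=1-q+q\,(R_b-2p/b). \tag{7}$$

We will use the bounds

$$R_b\ge1-\frac{2w}{b},\qquad R_b\ge\frac1{1+\tau^2w},\qquad R_b\ge\frac1{1+b}. \tag{8}$$

The first follows by expanding the square. The second is the Cauchy–Schwarz inequality applied to $1=(1-\tau w/b)+(\tau\omega)(\omega/b)$. The third follows from the second if $w\le b$, and from $R_b\ge w/b^2$ otherwise.

**Lemma 1.** *Fix a lag model. Suppose that $b_1,\dots,b_N>0$ satisfy $\sum_i1/b_i<Nh$, and that $\prod_iR_{b_i}(\omega;\tau_i)>1$ for all $\omega>0$ and all admissible lags. Then the periodic ACC schedule with parameters $(b_i,p)$ is robustly string stable for all small $p>0$. Moreover, $\limsup_{p\to0}\gamma^2\le1+\max_ib_i$.*

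*Proof.* By (8), the numbers $R_{b_i}-2p/b_i$ are bounded away from zero for small $p$. By (7) and the concavity of the logarithm,

$$-\log|T(j\omega)|^2\ge q\Big[Nhp(2-hp)+\sum_i\log(R_{b_i}-2p/b_i)\Big]. \tag{9}$$

Uniformly in $\omega$ and the lags, the bracket equals

$$\sum_i\log R_{b_i}+2p\Big(Nh-\sum_i\frac1{b_iR_{b_i}}\Big)+O(p^2).$$

The first sum is nonnegative. Since $R_b\to1$ uniformly as $\omega\to0$, the coefficient of $p$ has a positive lower bound on some interval $[0,\omega_0]$. On $[\omega_0,\infty)$ that coefficient is bounded, and the first sum has a positive lower bound by compactness and $R_b\ge w/b^2$. Hence the bracket is positive everywhere for small $p$, which gives (5). The bound on $\gamma$ follows from (7) and (8). ∎

Call a list $b_1,\dots,b_N$ *good* if there is $\delta>0$ such that $\prod_iR_{b_i}\ge1+\delta\min(w,1)$ for all $\omega$ and all admissible lags. Since $R_b\ge1+(1-2b)w/b^2$, any list with all entries below $1/2$ is good.

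**Lemma 2.** *A good list of length $N$ remains good when $n$ copies of any sufficiently large $b$ are appended, in each of the following cases:*

*(i) the lag is common and $n<2N$;*

*(ii) the lags are independent and $n<N$;*

*(iii) the lags are independent, $n=N=1$ and $b_1<1$.*

*Proof.* For each old entry,

$$b_i^2R_{b_i}=w(1+\tau_i^2w)-2\tau_ib_iw+b_i^2=(1+o(1))\,w(1+\tau_i^2w)\quad\text{as } w\to\infty.$$

This is uniform in $\tau_i$, because $2\tau_iw\le\omega(1+\tau_i^2w)$. For the new entries we use the second bound in (8), which does not involve $b$. The enlarged product is therefore at least

$$(1+o(1))\,\frac{w^N}{(1+w)^{\nu}\prod_{i\le N}b_i^2},$$

where $\nu=\max(n-N,0)$ in case (i) and $\nu=n$ otherwise. In each case there are $w_0\ge1$ and $\delta'>0$, independent of $b$, such that the product is at least $1+\delta'$ for $w\ge w_0$.

For $w\le w_0$ and large $b$, the first bound in (8) shows that the product is at least $(1+\delta w/w_0)(1-2nw/b)\ge1+\delta w/(2w_0)$. ∎

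*Proof of Theorem 1(a).* Since $Nh>2$, we can choose $b_1<1/2$ with $1/b_1<Nh$. Append $b_2,\dots,b_N$ one at a time, using first case (iii) and then case (ii) of Lemma 2. Take them so large that $\sum_i1/b_i<Nh$, and apply Lemma 1. ∎

### B. CTHP with $m$ Gain Settings

The preceding construction uses $N$ different settings, but far fewer suffice. Let $h_{\min}(m)$ be the infimum of the headways for which some schedule with at most $m$ settings, periodic or not, is robustly string stable.

**Theorem 2.** *For every $m\ge1$,*

$$\frac{\tau_0}{10\cdot3^m}\le h_{\min}(m)\le\frac{2\tau_0}{3^{m-1}}\quad\text{with a common lag},$$

$$\frac{\tau_0}{20\cdot2^m}\le h_{\min}(m)\le\frac{2\tau_0}{2^{m-1}}\quad\text{with independent lags}.$$

*Every headway above the upper bound is achieved by a periodic ACC schedule.*

*Proof of the upper bounds.* Start with $n+1$ copies of a number slightly below $1/2$. Apply Lemma 2 a total of $m-1$ times, each time appending as many entries as case (i) or (ii) allows. A length $N$ becomes $3N-1$ or $2N-1$, so the final length is at least $3^{m-1}n$ or $2^{m-1}n$. Meanwhile $\sum_i1/b_i$ can be kept arbitrarily close to $2(n+1)$. Apply Lemma 1 and take $n$ large. ∎

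For the lower bounds we may assume $h\le1/2$. Fix a robustly string stable schedule. In the rest of this subsection, subscripts label its settings, ordered so that $b_1\le\dots\le b_m$.

Let $(\mu_1,\dots,\mu_m)$ be a limit point of the proportions of the settings in longer and longer initial segments of the platoon. Taking logarithms in (4) and dividing by the segment length gives

$$\sum_l\mu_l\log|H_l(j\omega;\tau_l)|\le0\quad\text{for all }\omega. \tag{10}$$

This holds for $\tau_l\equiv1$ in both models, and for arbitrary $\tau_l\in[0,1]$ with independent lags. Define

$$F(s)=-\sum_l\mu_l\log|H_l(s;1)|.$$

**Lemma 3.** *We have $F\ge0$ in the right half-plane, and $F(\sigma)\le h\sigma$ for $\sigma>0$. Moreover,*

$$\sum_{b_l\le B}\mu_l\le4h\sqrt B\quad\text{for all }B\ge1. \tag{11}$$

*Proof.* All zeros and poles of (6) lie in the open left half-plane. Hence $F$ is the Poisson integral of its boundary values, which are nonnegative by (10). In particular,

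$$\frac{F(\sigma)}\sigma=\frac1\pi\int_{-\infty}^\infty\frac{F(j\omega)}{\sigma^2+\omega^2}\,d\omega$$

is nonincreasing in $\sigma$. Its limit at $0$ is $h$, because $H_l=1-hs+O(s^2)$. Next, (6) gives

$$\frac1{H_l(\sigma;1)}\ge1+\frac{\sigma^3}{\sigma^2+b_l(\sigma+1)}.$$

Thus every term of $F(\sigma)$ is nonnegative. If $\sigma=\sqrt B$ and $b_l\le B$, the right side is at least $4/3$. Since $\log(4/3)>1/4$, (11) follows. ∎

**Lemma 4.** *Every setting satisfies $\sqrt{b_l}\le\gamma$. Put $y_l=\max(\log b_l,0)$ and $S_n=\sum_{l\le n}\mu_l$. If $b_n\ge1$, then*

$$\mu_ny_n\le2S_{n-1}y_n+20h, \tag{12}$$

*and, with independent lags,*

$$\sum_{l\le n}\mu_ly_l\le\tfrac12S_ny_n+10h. \tag{13}$$

*Proof.* We have

$$\mathcal N(j\omega)=bp-k_aw+j\omega b(1-hp),\qquad D(j\omega)=bp-w+j\omega(b-\tau w).$$

At $w=b$ and $\tau=1$, this gives $|H|\ge\sqrt b\,(1-hp)/(1-p)\ge\sqrt b$, which proves the first claim.

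Now fix $w=b_n\ge1$. We bound $|H|$ from below for each setting, in three cases.

*Case $b\ge w$.* Take $\tau=1$ and put $z=w/b\le1$. Since $(p-z)^2-(p-k_az)^2\le z^2\le wz(2-z)$,

$$\frac{|D|^2}{b^2}=(p-z)^2+w(1-z)^2\le(p-k_az)^2+w\le\frac{|\mathcal N|^2}{(1-h)^2b^2}.$$

Hence $|H|\ge1-h\ge e^{-2h}$.

*Case $1\le b\le w$.* Here $|\mathcal N|\ge(1-h)b\omega$. For $\tau=1$ we have $|D|^2\le w^2+w(w-1)^2\le w^3$. For $\tau=b/w$ we have $|D|\le w$.

*Case $b<1$.* Here $|\mathcal N|\ge b\omega/2$ and $k_aw\le|\mathcal N|+b\le3|\mathcal N|$. Therefore

$$7|\mathcal N|\ge(k_a+2b)\omega\ge2H(1;1)\,\omega.$$

For $\tau=1$ we have $|D|^2\le2w^3$. For $\tau=b/w$ we have $|D|\le w$.

Set $\varepsilon_l=2h$ if $b_l\ge1$, and $\varepsilon_l=\log(5/H_l(1;1))$ otherwise. These numbers are nonnegative, and Lemma 3 gives

$$\sum_l\mu_l\varepsilon_l\le2h+4h\log5+h<10h.$$

For $l>n$, the first case gives $\log|H_l(j\omega;1)|\ge-\varepsilon_l$. For $l\le n$, the other two cases give

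$$\log|H_l(j\omega;1)|\ge-y_n-\varepsilon_l,\qquad \log|H_l(j\omega;b_l/w)|\ge y_l-\tfrac12y_n-\varepsilon_l .$$

To obtain (12), insert in (10) the left bound for $l<n$ and the bound $\log|H_n(j\omega;1)|\ge y_n/2$. To obtain (13), insert the right bound for all $l\le n$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* If $b_n\le e$, then $\mu_n<7h$ by (11). Otherwise $y_n>1$ and Lemma 4 applies. In either case,

$$\mu_n\le2S_{n-1}+20h,\qquad\text{and with independent lags}\qquad \mu_n\le S_{n-1}+20h.$$

Starting from $S_0=0$, these recursions give $1=S_m\le10h(3^m-1)$ and $1\le20h(2^m-1)$, respectively. For a schedule of period $N$, they also give $1/N\le\mu_1\le20h$. ∎

### C. Amplification at Small Time Headway

We now determine the cost of a small headway. Let $\Gamma_{\min}(h)$ and $\gamma_{\min}(h)$ be the infima of $\Gamma$ and $\gamma$ over all robustly string stable schedules with headway $h$.

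**Theorem 3.** *There is an absolute constant $C$ such that the following hold for $0<h\le\tau_0$.*

*(a) With a common lag,*
$$\frac{\tau_0}{4h}\le\gamma_{\min}(h)\le\Gamma_{\min}(h)\le\frac{C\tau_0}{h}.$$

*(b) With independent lags,*
$$\tfrac12e^{\tau_0/(68h)}\le\gamma_{\min}(h)\le\Gamma_{\min}(h)\le e^{C\tau_0/h}.$$

*(c) With a common lag, $h\,\gamma_{\min}(h)\to2\tau_0$ as $h\to0$.*

*All upper bounds are achieved by periodic ACC schedules. In (a) and (b), the period is at most $C\tau_0/h$.*

The proof is given in the Appendix.

*Remark 2.* By (c), tolerating a large amplification $\gamma$ between neighbors turns the classical limit $2\tau_0$ into $(1+o(1))\,2\tau_0/\gamma$. By (a), the gains can be arranged so that an arbitrarily long platoon amplifies only a constant factor more than one vehicle must.

Table I summarizes the results. We add four observations.

(I) With a common lag, two ACC settings reach every $h>2\tau_0/3$. This is below the limit $\tau_0$ for identical vehicles that receive their predecessor's acceleration [1].

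(II) The lower bounds allow $k_a\in[0,1]$, while the constructions use $k_a=0$. Once gains may differ, feeding forward the predecessor's acceleration changes none of the orders in Table I.

(III) The large amplification need not affect disturbances that come from the leader. For every $h\le\tau_0$ there is a robustly string stable ACC schedule with $\|H_1\cdots H_n\|_\infty\le C$ for all $n$, even with independent lags (Remark 3).

(IV) Large gains are unavoidable. By (11), if $h<\tau_0/4$, some vehicle has $k_v+hk_p\ge\tau_0/(16h^2)$.

**Table I. Benefits and costs of non-identical gains.**

| | Common lag | Independent lags |
|---|---|---|
| Minimum headway, period $N$ | $\Theta(\tau_0/N)$ | $\Theta(\tau_0/N)$ |
| Minimum headway, $m$ settings | $\Theta(3^{-m}\tau_0)$ | $\Theta(2^{-m}\tau_0)$ |
| $\gamma_{\min}(h)$ as $h\to0$ | $(2+o(1))\tau_0/h$ | $\exp(\Theta(\tau_0/h))$ |
| $\Gamma_{\min}(h)$ as $h\to0$ | $\Theta(\tau_0/h)$ | $\exp(\Theta(\tau_0/h))$ |

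## IV. Numerical Example

Take a common lag and, in scaled units, $h=0.9$, $p=0.02$ and $(b_1,b_2,b_3)=(4/9,10,10)$. For $\tau_0=0.5$ s, this is a headway of $0.45$ s, whereas identical ACC vehicles need $1$ s. Table II gives the physical gains.

**Table II. An ACC schedule of period three (rounded).**

| Vehicle index modulo 3 | $k_v$ (s$^{-1}$) | $k_p$ (s$^{-2}$) |
|---|---|---|
| 1 | 0.873 | 0.0356 |
| 2 and 0 | 19.64 | 0.8 |

Stability can be checked by hand. Put $y=\tau w$. Since $R_b(\omega;\tau)\ge R_b(\sqrt y;1)$, the two values of $R_b-2p/b$ are at least

$$P_1=0.91+0.5625y+5.0625y^2,\qquad P_2=0.996-0.19y+0.01y^2.$$

Since $3hp(2-hp)>0.107>-\log0.9$, it suffices by (9) to show that $P_1P_2^2\ge0.9$.

- For $y\le2$, we have $P_1P_2^2\ge0.91\cdot0.996^2(1+0.6y+5y^2)(1-0.4y)\ge0.902$.
- For $2\le y\le4.5$, we have $P_1\ge22$ and $P_2\ge0.34$.
- For $y\ge4.5$, we have $P_1\ge105$ and $P_2\ge0.0935$.

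The schedule is therefore robustly string stable. Since $P_1\ge0.91$ and $P_2\ge0.0935$ everywhere, (7) also gives $\gamma\le3.3$ and $\Gamma\le10.7$.

## V. Conclusions

In the linear model with first-order lag, finitely many ACC settings make any positive headway string stable. We have determined the orders of the required period, number of settings and amplification. The amplification is linear in $\tau_0/h$ for a common lag and exponential for independent lags.

The model omits saturation, sensor noise and higher-order actuator dynamics, all of which matter at high gain. String stability also does not by itself exclude collisions. Including these effects, and finding the exact constants in Theorems 1 and 2, remain open problems.

## Appendix: Proof of Theorem 3

### A. Lower Bounds in (a) and (b)

Since $\gamma\ge1$, we may assume $h\le1/4$ in (a) and $h\le1/34$ in (b). We use the notation of Section III-B. By Lemma 4, every $b_l$ is at most $\gamma^2$. Hence (11) gives $1\le4h\gamma$, which proves (a).

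For (b), let $y(t)=y_n$ for $S_{n-1}<t\le S_n$, and put $Z(t)=\int_0^ty-10h$. By (11), $y(t)>1$ for $t\ge7h$. For such $t\in(S_{n-1},S_n]$, inequality (13) gives

$$Z(t)\le\tfrac12S_ny_n-(S_n-t)y_n\le\tfrac12t\,y(t).$$

Since $Z'=y$ almost everywhere, $Z(t)/t^2$ is nondecreasing on $[7h,1]$. Also $Z(34h)\ge17h$. Therefore

$$\log\gamma\ge\tfrac12y(1)\ge Z(1)\ge\frac{17h}{(34h)^2}=\frac1{68h}.\qquad ∎$$

### B. Part (c)

*Upper bound.* Put $\Omega=2/h$ and

$$b_k=\tfrac14+\Omega^2\sin^2\theta_k,\qquad \theta_k=\frac{(2k-1)\pi}{4N},\qquad 1\le k\le N.$$

As $N\to\infty$, the mean of the numbers $1/b_k$ tends to $2/\sqrt{\Omega^2+1/4}<h$.

Write $\omega+j/2=\Omega\sin(\alpha+j\beta)$ with $0\le\alpha<\pi/2$ and $\beta>0$. Then $\alpha=0$ exactly when $\omega=0$. Taking imaginary parts gives $\cos\alpha\sinh\beta=\sinh\beta_0$, where $\sinh\beta_0=1/(2\Omega)$. We have

$$b_k^2R_{b_k}(\omega;1)=\big|\Omega^2\sin^2\theta_k-(\omega+j/2)^2\big|^2.$$

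The function $\cos2N\varphi$ is a polynomial of degree $N$ in $\sin^2\varphi$, with zeros $\sin^2\theta_k$. Normalizing at $\omega=0$ gives

$$\prod_kR_{b_k}(\omega;1)=\frac{\cos^22N\alpha+\sinh^22N\beta}{1+\sinh^22N\beta_0}.$$

Since $\sinh(2N\beta)/\sinh\beta$ is increasing, $\sinh2N\beta\ge\sinh(2N\beta_0)/\cos\alpha$. The numerator minus the denominator is thus at least

$$\sinh^2(2N\beta_0)\tan^2\alpha-4N^2\sin^2\alpha.$$

For large $N$, this is positive for all $\alpha>0$. For $\tau<1$ and $\omega>0$, we have $R_b(\omega;\tau)>R_b(\sqrt\tau\,\omega;1)$. Lemma 1 therefore applies, and it gives a schedule with $\gamma^2\le4/h^2+2$.

*Lower bound.* Take a sequence of robustly string stable schedules with $h\to0$ and $h\gamma\to a<\infty$. We must show that $a\ge2$. By (a), $\gamma\to\infty$. Define

$$U(s)=\sum_l\mu_l\log\frac{|s^2+b_l|}{b_l+k_{al}},\qquad V(s)=\sum_l\mu_l\log\frac{|k_{al}s+b_l|}{b_l+k_{al}}.$$

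Let $s=\gamma z$, with $z$ in a fixed compact subset of the open right half-plane. Then $|s^2+b|$ is at least a fixed multiple of $|s|^2+b$, and $|k_as+b|\ge b$. Uniformly over the settings, with $\tau=1$,

$$D=s(s^2+b)(1+o(1)),\qquad \mathcal N=s(k_as+b)(1+o(1)).$$

Hence $F=U-V+o(1)$. Eventually $\operatorname{Re}s\ge1$. Splitting the settings at $b=h^{-3/2}$ and using (11) then gives

$$0\le V(s)\le\sum_l\mu_l\log\Big(1+\frac{|s|}{1+b_l}\Big)\le4h^{1/4}\log(1+|s|)+h^{3/2}|s|=o(1).$$

Thus $U(\gamma z)=F(\gamma z)+o(1)$ uniformly on such compact sets.

Fix $\varepsilon>0$, and let $Q$ be the rectangle $|\operatorname{Re}z|\le\varepsilon$, $|\operatorname{Im}z|\le1+\varepsilon$. By Lemma 3, $U(\gamma z)\ge-o(1)$ on its right side. All singularities of $U(\gamma z)$ lie on the segment $[-j,j]$, because $b_l\le\gamma^2$. Each point of this segment is at least as far from the top side as from $\varepsilon+j$. The same lower bound therefore holds on the top side, and by evenness on all of $\partial Q$.

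Let $g(z)=\log|z+\sqrt{z^2+1}|$ be the Green function of the complement of $[-j,j]$. The function $U(\gamma z)-2g(z)$ is harmonic outside $Q$, including at infinity. For $\sigma>\varepsilon$, the minimum principle and Lemma 3 give

$$h\gamma\sigma\ge F(\gamma\sigma)\ge2\operatorname{arsinh}\sigma-2\max_{\partial Q}g-o(1).$$

Letting $h\to0$ and then $\varepsilon\to0$ yields $a\sigma\ge2\operatorname{arsinh}\sigma$. Letting $\sigma\to0$ gives $a\ge2$. ∎

### C. Preparation for the Upper Bounds in (a) and (b)

We use ACC settings with $p=1/2$. Since $h\le1$, at $s=j\omega$ we have

$$\log|\ell|\le-0.3h\min(w,1),\qquad |\Lambda|\le2w,\qquad \operatorname{Im}\Lambda=\omega q(1-\tau/2).$$

The modulus $|G_b|$ is at most each of $\big|1-|\Lambda|/b\big|^{-1}$, $b/\operatorname{Im}\Lambda$ and $|\Lambda|/\operatorname{Im}\Lambda$. For $\omega\ge1$ we have $\operatorname{Im}\Lambda\ge2\omega/5$. It follows that

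$$\log|G_b|\le4w/b\qquad(b\ge4w), \tag{14}$$

$$|G_b|\le\min\Big(\frac{5b}{2\omega},\,4\sqrt{|\Lambda|}\Big)\qquad(\omega\ge1), \tag{15}$$

$$\log|G_b|\le Cw/b\qquad(\omega\le1,\ b\ge e^{-5}). \tag{16}$$

For (16), either (14) applies, or $e^{-5}\le b<4w\le4$. In the latter case $b/\operatorname{Im}\Lambda\le C$ and $w/b>1/4$.

For each Fibonacci number $N\ge2$, we will construct gains such that

$$b_i\ge e^{-5},\qquad \sum_{i=1}^N\frac1{b_i}\le C,\qquad \prod_{i=1}^N|G_{b_i}|\le C\ \text{ for }\omega\ge1. \tag{17}$$

These conditions give $\log|T|\le(C-0.3Nh)\min(w,1)$. Hence (5) holds for a Fibonacci number $N$ of order $1/h$.

Call a set $W$ of $L\le N$ consecutive indices a *window*. To bound $\Gamma$, it remains to bound $\prod_{i\in W}|G_{b_i}|$ for $\omega\ge1$, since (16) handles $\omega\le1$.

Write $N=f_n$, where $f_0=0$, $f_1=1,\dots$ are the Fibonacci numbers. Put

$$\alpha=f_{n-1}/f_n,\qquad \xi_i=\{i\alpha\}+\frac1{2N},$$

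where braces denote the fractional part. In each period, $N\xi_i$ runs through $\frac12,\frac32,\dots,N-\frac12$. The next lemma is a local form of a classical discrepancy estimate; see [17, Ch. 2].

**Lemma 5.** *In a window $W$ of length $L$, the points $\xi_i$ are at least $1/(4L)$ apart. The function $\Delta(t)=\#\{i\in W:\xi_i\le t\}-Lt$ satisfies $|\Delta(t)|\le C\log(2+Lt)$ for $0\le t\le1$.*

*Proof.* Let $0<k<N$, let $a$ be an integer nearest to $k\alpha$, and put $\delta=a-k\alpha$. Coprimality gives $|\delta|\ge1/N$, and Cassini's identity gives $|\alpha^2+\alpha-1|=N^{-2}$. Hence

$$1\le|a^2+ak-k^2|\le k^2N^{-2}+3k|\delta|+\delta^2\le2(k\delta)^2+3k|\delta|.$$

This forces $k|\delta|>1/4$, which proves the separation.

For $2\le k\le n$, we have $|f_k\alpha-f_{k-1}|=f_{n-k}/f_n\le1/f_k$. Modulo $1$, any $f_k$ consecutive points can therefore be matched, within distance $1/f_k$, to a shifted grid of spacing $1/f_k$. Their number in $(0,t]$ differs from $f_kt$ by at most $3$.

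Cut $W$ into consecutive pieces whose lengths are distinct Fibonacci numbers in decreasing order. At most $C\log(2+Lt)$ pieces have length at least $1/t$. The others form a window of length at most $3/t$, which by separation has at most $13$ points in $(0,t]$. ∎

For a Lipschitz function $g$, integration by parts gives

$$\sum_{i\in W,\ \xi_i\le t}g(\xi_i)=L\int_0^tg+g(t)\Delta(t)-\int_0^t\Delta\,g'. \tag{18}$$

### D. Upper Bound in (b)

Let $\psi(t)=t+t^2$ and $b_i=\exp(N\psi(\xi_i)-5)$. When these gains are sorted, consecutive ratios are at least $e$. This gives the first two conditions in (17).

Fix $\omega\ge1$ and arbitrary lags. By (14), the gains above $4w$ in any window contribute at most $e/(e-1)<2$ to $\sum\log|G_{b_i}|$. Let $b_*=\exp(N\psi(t)-5)$ be the largest gain not exceeding $4w$. For $\xi_i\le t$, (15) gives

$$\log|G_{b_i}|\le\log\frac{5b_i}{\sqrt{b_*}}\le Ng(\xi_i)-\tfrac12,\qquad g:=\psi-\tfrac12\psi(t). \tag{19}$$

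The smallest value of $N\psi(\xi_i)$ is below $1$. By convexity, the mean of $N\psi(\xi_i)$ over the equally spaced points $\xi_i\le t$ of a full period is at most $(1+N\psi(t))/2$. The right sides of (19) thus have a nonpositive sum. The product over a period is therefore at most $e^2$, which completes (17).

For a general window, note that $\int_0^tg=-t^3/6$ and $|g(t)|+\int_0^t|g'|\le3t$. By (18) and Lemma 5,

$$\sum_{i\in W,\ \xi_i\le t}g(\xi_i)\le-\frac{Lt^3}6+Ct\log(2+Lt)\le-\frac{Lt^3}6+C\big(1+\sqrt{Lt^3}\big)\le C.$$

Hence $\Gamma\le e^{CN}\le e^{C/h}$. ∎

*Remark 3.* Suppose the same gains are placed in increasing order within each period. The bound $e^2$ then holds for every initial part of a period, by the same argument with $b_*$ chosen within that part. Together with (5) and (16), this proves observation (III).

### E. Upper Bound in (a)

Let $\eta(t)=1/\log(2e/t)$ for $0<t\le2$, and $\eta(t)=1$ for $t\ge2$. Put

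$$b_i=(N\xi_i)^2e^{\eta(\xi_i)}.$$

The first two conditions in (17) are immediate.

Fix $\omega\ge1$ and the common lag, so that $\Lambda$ is the same for all vehicles. Define $t>0$ by $|\Lambda|=(Nt)^2e^{\eta(t)}$, and put $z=Nt$. Since $|\Lambda|\ge2/\sqrt5$, we have $z>1/2$.

Let $\phi(\xi)=\log|1-t^2/\xi^2|$. From (15), the bound $|G_b|^{-1}\ge\big|1-|\Lambda|/b\big|$, and the monotonicity of $\eta$, we obtain

$$|G_{b_i}|\le7z,\qquad -\log|G_{b_i}|\ge\phi(\xi_i)+\max(\eta(t)-\eta(\xi_i),0). \tag{20}$$

In each window we use the first bound for one point nearest to $t$, and the second bound for all other points.

*The full period.* Suppose $z\le N$, and let $z_0\in\{\frac12,\dots,N-\frac12\}$ be nearest to $z$. Then $|z-z_0|\le1/2$ and $z\le2z_0$. In the product

$$\cos\pi z=\prod_{k\ge1}\Big(1-\frac{z^2}{(k-1/2)^2}\Big),$$

the factors with $k>N$ have modulus at most $1$. Therefore

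$$\prod_{\substack{k\le N\\ k-1/2\ne z_0}}\Big|1-\frac{z^2}{(k-1/2)^2}\Big|\ge\frac{z_0^2|\cos\pi z|}{|z-z_0|(z+z_0)}\ge\frac{2z_0^2}{z+z_0}\ge\frac z3,$$

with the case $z=z_0$ following by continuity.

For $z>N$, take $z_0=N-\frac12$. Each remaining factor is at least its value at $z=N$, and the first grows by a factor of at least $(z/N)^2$. The lower bound $z/3$ thus persists. By (20), the product of the $|G_{b_i}|$ over a period is at most $21$, which completes (17).

*A general window.* If $t\ge2$, then $\phi(\xi_i)\ge0$ and every $|G_{b_i}|\le1$. So let $t<2$, and put

$$y=Lt,\qquad M=2\log(2+8y),\qquad g=\max(-M,\min(\phi,M)).$$

Let $W'$ be $W$ without the index of the chosen nearest point. For $i\in W'$, Lemma 5 gives $|\xi_i-t|\ge1/(8L)$. Hence

$$|1-t^2/\xi_i^2|\ge\frac{|\xi_i-t|}{t+|\xi_i-t|}\ge\frac1{1+8y},$$

and so $\phi(\xi_i)\ge g(\xi_i)$.

We estimate $\sum_Wg(\xi_i)$ by applying (18) on $[0,1]$, noting that $\Delta(1)=0$. We have $\int_0^\infty\phi=0$, and $\phi$ changes sign once, from positive to negative. Thus $\int_0^1\phi\ge0$, and

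$$L\int_0^1g\ge-L\int_0^\infty\max(2\log(t/\xi)-M,0)\,d\xi=-2ye^{-M/2}\ge-\tfrac14.$$

The total variation of $g$ is at most $3M$. By Lemma 5, the range $\xi\le2t$ contributes at most $CM^2$ to $\int_0^1|\Delta g'|$. For $\xi>2t$ we have $|g'|\le3t^2/\xi^3$, so this range contributes at most

$$C\int_2^\infty v^{-3}\log(2+yv)\,dv\le CM.$$

Removing the nearest point costs at most $M$. Altogether,

$$\sum_{i\in W'}\phi(\xi_i)\ge-CM^2.$$

Finally, put $\lambda=\log(2e/t)\ge1$. By Lemma 5, at least $y/2-CM$ indices of $W'$ have $\xi_i\le t/2$. For each of them,

$$\eta(t)-\eta(\xi_i)\ge\frac{\log2}{\lambda(\lambda+\log2)}\ge\frac1{3\lambda^2}.$$

Using (20) and $M^2\le C(1+y^{1/4})$, and then maximizing over $y$, we obtain

$$\sum_{i\in W}\log|G_{b_i}|\le\log(7Nt)+C(1+y^{1/4})-\frac y{6\lambda^2}\le\log N+C-\lambda+C\lambda^{2/3}\le\log N+C.$$

Hence $\Gamma\le CN\le C/h$. ∎
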